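\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tw}{\tilde{w}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Fair Sparse Regression with Clustering:\\ Tight Sample Complexity and Global Optimality}
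\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $s$-sparse linear regression in dimension $d$ when each response is shifted up or down according to a hidden binary attribute. Barik and Honorio constructed a primal-dual witness for a non-convex relaxation of this problem from $\Omega(s^3\log d)$ samples. Under their assumptions on the design, we show that order $s^{3/2}+s\log d$ samples suffice, and that this order is necessary for the relaxation to recover the signed support. The witness need not be a global optimum under those assumptions alone. We prove that it is one under a further tail and identifiability condition, which allows the attribute to depend on the covariates and holds for every Gaussian design. Under this condition, order $s\log(ed/s)$ samples already suffice to compute a global optimum in polynomial time and to recover every hidden attribute, up to the exact information-theoretic noise threshold. No estimator improves on this order when $d/s$ is at least a fixed power of $s$.
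\end{abstract}

\section{Introduction}

Data used for decisions about people may favor one group over another, and group membership is often not recorded. To remove such a bias one must first find out whom it affects. Barik and Honorio~\cite{BH21} modeled this task as sparse regression in which each response is shifted by $+\gamma$ or $-\gamma$. They proposed a continuous relaxation, the Invex Fair LASSO. Their main theorem constructs a Karush-Kuhn-Tucker (KKT) point with the correct hidden attributes from $\Omega(s^3\log d)$ samples, and asserts that it is the unique global optimum.

Several lines of work are related. First order methods for the relaxation were proposed in~\cite{BSH23}. Regression with latent intercepts is also studied in subgroup analysis~\cite{MH17,CF20}, where the intercepts and their number are unknown. The high-dimensional guarantee of~\cite{CF20} concerns a local minimizer and assumes $s=O(n^c)$ with $c<1/3$. Analyses of EM for sparse mixtures of regressions~\cite{YC15,ZMCL20} bound the parameter error from a good starting point, with labels independent of the covariates. With known labels our problem is the ordinary LASSO, whose support recovery threshold has order $s\log(d-s)$ for Gaussian designs~\cite{W09}. Recent work treats variable selection with independent entries~\cite{CLTZ26} and Gaussian universality under linear dependence~\cite{MP26}. Our lower bound shows that the Gaussian threshold does not extend to all isotropic sub-Gaussian designs, even in order of magnitude. Table~\ref{tab} compares the guarantees for the hidden attribute.

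We allow the attribute to be correlated with the covariates, as it typically is in questions of fairness. The shift then cannot be treated as extra noise, because a regression that ignores it is inconsistent.

\begin{table}[ht]
\centering\small
\caption{\label{tab}Guarantees for exact recovery of the hidden attribute. Constants are omitted.}
\begin{tabular}{lll}
\toprule
Result & Guarantee & Samples\\
\midrule
\cite{CF20} & local minimizer of a fusion-penalized loss & $s^{1/c}$ or more, $c<1/3$\\
\cite{BH21} & KKT witness (see Proposition~\ref{prop:counter}) & $s^3\log d$\\
Theorem~\ref{thm:main}(i) & same witness, same design assumptions & $s^{3/2}+s\log d$ (tight)\\
Theorem~\ref{thm:main}(ii) & witness is the unique global optimum$^\dagger$ & $s^{3/2}+s\log d$ (tight)\\
Theorem~\ref{thm:labels} & global optimum has the correct attributes$^\dagger$ & $s\log(ed/s)$ (tight)\\
\bottomrule
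\multicolumn{3}{l}{$^\dagger$Under Assumption~\ref{as:id}. The optimum is computed in polynomial time.}
\end{tabular}
\end{table}

\paragraph{Contribution.}
\begin{itemize}[noitemsep]
\item \textbf{Sample complexity of the relaxation}: We reduce $s^3\log d$ to $s^{3/2}+s\log d$ and prove a matching lower bound, valid for every regularization level. Both bounds apply to the ordinary LASSO as well, where we are not aware of an earlier appearance of the exponent $3/2$.
\item \textbf{Global optimality}: We show by example that the KKT conditions do not certify a global optimum of the relaxation. We prove global optimality directly and give an algorithm that needs neither a warm start nor sample splitting.
\item \textbf{Optimal clustering}: We recover all attributes from $O(s\log(ed/s))$ samples without requiring mutual incoherence. The sample size is optimal in order and the noise condition has the optimal constant. For Gaussian designs, the attribute may be an arbitrary function of the covariates.
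\end{itemize}

\section{Notation and Problem Definition}

We observe $n$ independent copies $(x_i,y_i)$ of $(X,y)\in\R^d\times\R$, where
\begin{equation}
y=X^\T w^*+\gamma z^*+e,\qquad\text{or in matrix form}\qquad \by=\bX w^*+\gamma\bz^*+\be .
\end{equation}
The attribute $z^*\in\{-1,1\}$, also called the label, is hidden and may depend on $X$. The bias $\gamma>0$ is known. The vector $w^*$ has support $S$ of size $s\ge1$, and $d\ge2$. The noise $e$ is independent of $(X,z^*)$. As in~\cite{BH21}, for all $v\in\R^d$ and $t\in\R$,
\[
\E\exp(v^\T X)\le\exp(\rho^2\|v\|_2^2/2),\qquad \E\exp(te)\le\exp(\sigma^2t^2/2),\qquad \sigma=k/\sqrt{\log n}>0 .
\]
In all upper bounds we assume that, for some $\epsilon\in(0,1)$,
\begin{equation}\label{eq:noise}
\sqrt2\,k\le(1-\epsilon)\gamma .
\end{equation}
Theorem~\ref{thm:info} shows that $\sqrt2$ cannot be lowered. By a union bound, the event $\cN=\{\|\be\|_\infty\le(1-\epsilon/2)\gamma\}$ fails with probability at most
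\[
\delta_n=2n^{1-(1-\epsilon/2)^2/(1-\epsilon)^2}\le 2n^{-\epsilon}.
\]
For $\epsilon\ge1/2$ we have $\delta_n\le2/n$.

Let $H=\E XX^\T\preceq\rho^2I$ and $\hat H=\bX^\T\bX/n$. We write $\|h\|_H^2=h^\T Hh$ and $\|h\|_n^2=h^\T\hat Hh$. The matrix $\bX_S$ consists of the columns of $\bX$ in $S$, and $\bX_j$ is column $j$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. The standard normal tail function is $Q$. The labels induced by $w$, and the error rate of a labeling $\bz$, are
\[
\bz(w)=\sign(\by-\bX w)\quad\text{(ties go to $+1$)},\qquad p(\bz)=\tfrac1n\,|\{i:z_i\ne z_i^*\}| .
\]
Constants depend only on $\rho$, $\epsilon$ and the parameters of the assumptions in force. They never depend on $n,d,s,\gamma,k,w^*$ or the regularization level. The value of $C$ may change from line to line.

\section{The Optimization Problem and Our Algorithm}

Matrices of order $n+1$ are indexed by $0,\dots,n$. With $v=\by-\bX w$, set
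\[
\bM(w)=\frac1n\begin{bmatrix}\|v\|_2^2&-\gamma v^\T\\-\gamma v&\gamma^2I\end{bmatrix},\qquad
\bZ(\bz)=\begin{bmatrix}1&\bz^\T\\ \bz&\bz\bz^\T\end{bmatrix},\qquad \bZ^*=\bZ(\bz^*).
\]

\begin{definition}[Invex Fair LASSO~\cite{BH21}]
\begin{equation}\label{eq:prog}
\min_{w,\bZ}\ \langle\bM(w),\bZ\rangle+\lambda\|w\|_1\quad\text{subject to}\quad\diag(\bZ)=\mathbf1,\ \bZ\succeq0 .
\end{equation}
\end{definition}

We work with three functions of $w$ alone:
\begin{align*}
\cL_{\bz,\lambda}(w)&=\tfrac1n\|\by-\gamma\bz-\bX w\|_2^2+\lambda\|w\|_1,\\
F(w)&=\tfrac1n\textstyle\sum_i(|y_i-x_i^\T w|-\gamma)^2+\lambda\|w\|_1=\min_{\bz\in\{-1,1\}^n}\cL_{\bz,\lambda}(w),\\
G(w)&=\tfrac1n\textstyle\sum_i(|y_i-x_i^\T w|-\gamma)_+^2+\lambda\|w\|_1\le F(w).
\end{align*}

\begin{lemma}\label{lem:exact}
For fixed $w$, the minimum of~\eqref{eq:prog} over $\bZ$ equals $F(w)$ and is attained at $\bZ(\bz(w))$. This minimizer is unique if $\by-\bX w$ has no zero entry.
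\end{lemma}
\begin{proof}
For feasible $\bZ$ we have $\langle\bM(w),\bZ\rangle=\frac1n\sum_i(v_i^2-2\gamma v_i\bZ_{0i}+\gamma^2)$. Since $\bZ$ is a Gram matrix of unit vectors, $|\bZ_{0i}|\le1$. If $\bZ_{0i}=\pm1$ for all $i$, these vectors agree up to sign, so row $0$ determines $\bZ$.
\end{proof}

The function $F$ is not convex. The function $G$ is convex: its loss is the square of the insensitive loss of support vector regression~\cite{V95}. We start from a minimizer of $G$ and then alternate between $w$ and $\bz$. Along the way we lower the regularization geometrically, as in regularized EM~\cite{YC15}.

\paragraph{Algorithm 1.} The input is $(\bX,\by,\gamma,\lambda)$. Any minimizer may be taken at each step.
\begin{enumerate}[noitemsep]
\item Compute $w^0\in\arg\min G$.
\item For each $J=0,\dots,\lceil\log_2(\gamma/\lambda)\rceil$, start from $w=w^0$. For $t=0,\dots,J+\lceil\log_2n\rceil$, set $\bz=\bz(w)$ and replace $w$ by a minimizer of $\cL_{\bz,\lambda_t}$, where $\lambda_t=2^{(J-t)_+}\lambda$.
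\item Among the final iterates of these runs, return the $w$ with the least $F(w)$, together with $\bZ(\bz(w))$.
\end{enumerate}
The algorithm solves $O(\log^2(n\gamma/\lambda))$ convex quadratic programs.

\section{Our Theoretical Analysis}

\subsection{KKT Conditions}

A feasible pair $(w,\bZ)$ is a KKT point of~\eqref{eq:prog} if there are $g\in\partial\|w\|_1$, $\mu\in\R^{n+1}$ and a matrix $\Lambda$ satisfying:
\begin{enumerate}[noitemsep]
\item Stationarity: $\nabla_w\langle\bM(w),\bZ\rangle+\lambda g=0$ and $\Lambda=\bM(w)+\diag(\mu)$.
\item Complementary slackness: $\langle\Lambda,\bZ\rangle=0$.
\item Dual feasibility: $\Lambda\succeq0$.
\end{enumerate}
At $\bZ=\bZ^*$, stationarity in $w$ is the optimality condition of $\cL_{\bz^*,\lambda}$:
\begin{equation}\label{eq:stat}
\tfrac2n\bX^\T\big(\be-\bX(w-w^*)\big)=\lambda g .
\end{equation}

\subsection{Assumptions}

The first two assumptions are those of~\cite{BH21}.

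\begin{assumption}[Positive definiteness]\label{as:pd}
$H_{SS}\succeq C_{\min}I$ for some $C_{\min}>0$.
\end{assumption}
\begin{assumption}[Mutual incoherence]\label{as:mi}
$\|H_{S^cS}H_{SS}^{-1}\|_\infty\le1-\alpha$ for some $\alpha\in(0,1]$.
\end{assumption}

For recovering the labels, we use them only through the weaker compatibility condition
\begin{equation}\label{eq:compat}
\|h_S\|_1\le(1-\alpha)\|h_{S^c}\|_1+\sqrt{s/C_{\min}}\,\|h\|_H\qquad\text{for all }h\in\R^d .
\end{equation}
This condition also holds, with $\alpha=1$ and no incoherence, whenever $H\succeq C_{\min}I$.

Assumptions~\ref{as:pd} and~\ref{as:mi} do not make the model identifiable (Proposition~\ref{prop:counter}). For global statements we add the following.

\begin{assumption}[Tails and identifiability]\label{as:id}
There are $K>0$ and a function $\pi:[1,\infty)\to(0,1]$ such that:
\begin{enumerate}[noitemsep,label=(\alph*)]
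\item $\E\exp(v^\T X)\le\exp(K^2\|v\|_H^2/2)$ for all $v$;
\item $\prob\big(z^*X^\T v\notin(-\pi(R),R)\big)\ge\pi(R)$ for all $R\ge1$ and all $v$ with $\|v\|_H=1$.
\end{enumerate}
\end{assumption}

Part (a) is the usual covariance-adapted form of sub-Gaussianity. It holds with $K=1$ for Gaussian $X$, and with $K=\rho/\sqrt{C_{\min}}$ if $H\succeq C_{\min}I$. For ill-conditioned non-Gaussian designs it asks more than~\cite{BH21} does, and we do not show that it is necessary. Part (b) rules out a linear score that is essentially bounded and essentially always has the sign of $z^*$.

\begin{lemma}\label{lem:examples}
Assumptions~\ref{as:pd} and~\ref{as:mi} imply~\eqref{eq:compat}. Given Assumption~\ref{as:id}(a), part (b) holds in each of the following cases, with $\pi$ depending only on $K$ and $q$:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $\E[z^*X]=0$, for instance if $z^*$ is independent of $X$;
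\item $q\le\prob(z^*=1\mid X)\le1-q$ almost surely, for some $q>0$;
\item $X$ is Gaussian and $z^*$ depends on $X$ in any way.
\end{enumerate}
\end{lemma}

\subsection{Construction of Primal and Dual Witnesses}

We use the witness of~\cite{BH21}, which builds on that of~\cite{W09}:
\begin{equation}\label{eq:witness}
\tw=\mathop{\arg\min}_{w:\,w_{S^c}=0}\cL_{\bz^*,\lambda}(w),\quad \bZ=\bZ^*,\quad \mu=-\diag(\bM(\tw)\bZ^*),\quad\Lambda=\bM(\tw)+\diag(\mu).
\end{equation}

\begin{theorem}[Primal-dual witness]\label{thm:main}
Let Assumptions~\ref{as:pd} and~\ref{as:mi} and condition~\eqref{eq:noise} hold. There are constants $C_1,c_1,C_2>0$ such that, if
\begin{equation}\label{eq:range1}
n\ge C_2\big(s^{3/2}+s\log d\big),\qquad C_1\sigma\Big(\sqrt{\frac{\log(nd)}n}+\frac sn\Big)\le\lambda\le\frac{c_1\gamma}{\sqrt{s\log n}},
\end{equation}
then the following hold with probability at least $1-\delta_n-C/n$.
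\begin{enumerate}[noitemsep,label=(\roman*)]
\item The variables~\eqref{eq:witness} satisfy all KKT conditions, $(\tw,\bZ^*)$ is a strict local minimizer of~\eqref{eq:prog}, and $\|\tw-w^*\|_2\le\lambda\sqrt s/C_{\min}$.
\item If Assumption~\ref{as:id} also holds, with the constants now depending on $K$ and $\pi$ too, then $(\tw,\bZ^*)$ is the unique global minimizer and Algorithm~1 returns it.
\end{enumerate}
\end{theorem}

The term $s^{3/2}$ is needed only to make the solution vanish exactly outside $S$. The labels can be recovered from fewer samples. Put $D=s\log(ed/s)+\log n$.

\begin{theorem}[Recovery of the hidden attribute]\label{thm:labels}
Let Assumption~\ref{as:id} and conditions~\eqref{eq:noise} and~\eqref{eq:compat} hold. There are constants $C_1,c_1,C_2,C_3>0$ such that, if
\begin{equation}\label{eq:range2}
n\ge C_2\,s\log(ed/s),\qquad C_1\sigma\sqrt{\frac D{ns}}\le\lambda\le\frac{c_1\gamma}{\sqrt{s\log n}},
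\end{equation}
then the following holds with probability at least $1-\delta_n-C/n$. The global minimizers of~\eqref{eq:prog} are exactly the pairs $(\hat w,\bZ^*)$ with $\hat w\in\arg\min\cL_{\bz^*,\lambda}$. Each satisfies $\|\hat w-w^*\|_H\le C_3\lambda\sqrt s$, and Algorithm~1 returns one of them.
\end{theorem}

Since $\log n\le\log(n/s)+\log d$, a large $C_2$ makes $s\log(nd)/n$ and $s^{3/2}/n$ as small as we wish in~\eqref{eq:range1}. It does the same for $D/n$ in~\eqref{eq:range2}. As $\sigma\le\gamma/\sqrt{2\log n}$, both ranges for $\lambda$ are therefore non-empty. We have not optimized the constants, and those that depend on $\pi$ can be very large.

The lower limit for $\lambda$ in~\cite{BH21} is printed with the factor $\sqrt{\log d}/n$, and no upper limit is given. Appendix~\ref{app:tight} shows that signed support recovery requires $\lambda$ of order at least $\sigma\sqrt{(\log d)/n}$. Some upper limit is needed too, because a very large $\lambda$ forces $\tw=0$.

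\paragraph{Proof Sketch.}
\begin{itemize}[noitemsep]
\item Primal feasibility and stationarity in $\bZ$ hold by construction.
\item Subsection~\ref{sec:stat} proves stationarity in $w$ without passing through incoherence of $\hat H$, which is the step that costs $s^3\log d$ samples in~\cite{BH21}.
\item Subsection~\ref{sec:dual} reduces dual feasibility to a margin for each sample, which we obtain by leaving that sample out.
\item Subsection~\ref{sec:global} shows that both $w^0$ and any global optimum mislabel only a small fraction of the samples, and that refitting contracts this fraction.
\end{itemize}
Proofs omitted from the main text are given in full in the supplementary material.

\subsection{Verifying the Stationarity Condition}\label{sec:stat}

\begin{lemma}\label{lem:stat}
Let Assumptions~\ref{as:pd} and~\ref{as:mi} hold, together with the lower bounds on $n$ and $\lambda$ in~\eqref{eq:range1}. With probability at least $1-Cn^{-2}$, we have $\hat H_{SS}\succeq\frac12C_{\min}I$ and $\|\tw-w^*\|_2\le\lambda\sqrt s/C_{\min}$, and $\tw$ satisfies~\eqref{eq:stat} with $\|g_{S^c}\|_\infty\le1-\alpha/2$.
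\end{lemma}

The vector $\tw$ lies at distance up to order $\lambda\sqrt s$ from $w^*$, but it is much closer to the deterministic LASSO solution of the population problem. We expand around that point. Comparison with a population LASSO was used for Gaussian designs in~\cite{JM13}.

\subsection{Verifying Complementary Slackness and Dual Feasibility}\label{sec:dual}

Let $v=\by-\bX\tw$. From~\eqref{eq:witness}, $\Lambda_{00}=\frac\gamma nv^\T\bz^*$, $\Lambda_{0i}=\Lambda_{i0}=-\frac\gamma nv_i$ and $\Lambda_{ii}=\frac\gamma nz_i^*v_i$ for $i\ge1$. All other entries vanish. Hence
\begin{equation}\label{eq:Lambda}
\xi^\T\Lambda\xi=\frac\gamma n\sum_{i=1}^nz_i^*v_i\,(\xi_i-z_i^*\xi_0)^2\qquad\text{for all }\xi\in\R^{n+1}.
\end{equation}
Taking $\xi=(1,\bz^*)$ gives complementary slackness. Dual feasibility follows once all margins $z_i^*v_i$ are positive.

\begin{lemma}\label{lem:loo}
Fix a subspace $V\subseteq\R^d$. Let $w^{(i)}$ be the least-norm minimizer over $V$ of $\cL_{\bz^*,\lambda}$ with its $i$-th squared residual deleted. Suppose that for each $i$, with probability at least $1-C'n^{-2}$, the conditional law of $x_i^\T(w^{(i)}-w^*)$ given the other samples is sub-Gaussian with parameter $C'\lambda\sqrt s$. Suppose also that $\lambda\sqrt{s\log n}\le\epsilon\gamma/(8C')$. Then on $\cN$, outside an event of probability $C/n$, every minimizer $w$ of $\cL_{\bz^*,\lambda}$ over $V$ satisfies
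\begin{equation}\label{eq:margin}
z_i^*(y_i-x_i^\T w)\ge\epsilon\gamma/4\qquad\text{for all }i .
\end{equation}
\end{lemma}
\begin{proof}
Write $\cL_{\bz^*,\lambda}=\cL^{(i)}+r_i^2/n$, where $r_i(w)=e_i-x_i^\T(w-w^*)$. Optimality of $w$ and then of $w^{(i)}$ gives
\[
\cL^{(i)}(w)+r_i(w)^2/n\le\cL^{(i)}(w^{(i)})+r_i(w^{(i)})^2/n\le\cL^{(i)}(w)+r_i(w^{(i)})^2/n .
\]
Thus $|r_i(w)|\le|e_i|+|x_i^\T(w^{(i)}-w^*)|$. Except with probability $(C'+2)n^{-2}$, the last term is at most $2C'\lambda\sqrt{s\log n}\le\epsilon\gamma/4$. The left side of~\eqref{eq:margin} equals $\gamma+z_i^*r_i(w)$, so a union bound finishes the proof.
\end{proof}

The vector $w^{(i)}$ solves the same problem on $n-1$ samples with regularization $n\lambda/(n-1)\in[\lambda,2\lambda]$. We always take $C_1$ and $C_2$ large enough for our lemmas to apply to these $n-1$ samples as well.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
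Take $V=\{w:w_{S^c}=0\}$. Lemma~\ref{lem:stat} on $n-1$ samples gives $\|w^{(i)}-w^*\|_2\le2\lambda\sqrt s/C_{\min}$ with probability $1-Cn^{-2}$. So Lemma~\ref{lem:loo} applies when $c_1$ is small, and $\tw$ satisfies~\eqref{eq:margin}. Together with~\eqref{eq:Lambda} and Lemma~\ref{lem:stat}, this gives all KKT conditions and the error bound. Lemma~\ref{lem:stat} also gives
\begin{equation}\label{eq:strict}
\cL_{\bz^*,\lambda}(\tw+h)-\cL_{\bz^*,\lambda}(\tw)\ge\|h\|_n^2+\tfrac{\alpha\lambda}2\|h_{S^c}\|_1>0\qquad\text{for }h\ne0 .
\end{equation}
By~\eqref{eq:margin}, $F=\cL_{\bz^*,\lambda}$ near $\tw$. Strict local minimality now follows from Lemma~\ref{lem:exact}.
\end{proof}

\subsection{Global Optimality and Uniqueness of the Solution}\label{sec:global}

In~\cite{BH21}, global optimality is deduced from the KKT conditions through Hanson's theorem~\cite{H81}. That theorem needs the objective and the constraints to be invex with respect to one common kernel, and the kernel in~\cite{BH21} is checked only for the objective. The conclusion can indeed fail.

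\begin{proposition}\label{prop:counter}
There is a model satisfying the hypotheses of Theorem~\ref{thm:main}(i) and Assumption~\ref{as:id}(a) in which, with probability tending to one, $(\tw,\bZ^*)$ is a KKT point but not a global minimizer.
\end{proposition}
\begin{proof}
Let $X$ be uniform on $\{-1,1\}^d$, so that $H=I$, and let $S=\{1\}$. The models $(w_1^*,z^*)=(\gamma,X_1)$ and $(w_1^*,z^*)=(3\gamma,-X_1)$ both give $y=2\gamma X_1+e$. By Theorem~\ref{thm:main}(i), both witnesses are KKT points of the same program and have positive first coordinates. These coordinates equal $w_1^*+\bX_1^\T\be/n-\lambda/2$. So the two witnesses have the same squared loss, and the second has a penalty larger by $2\gamma\lambda$.
\end{proof}

We now work under the hypotheses of Theorem~\ref{thm:labels}. Set
\[
B=1+2/\sqrt{C_{\min}},\qquad A=12B/\epsilon,\qquad\kappa=\epsilon/48 .
\]
The remaining constants are chosen in the following order. First comes a small $p_0\in(0,1)$, depending only on $\rho,K,\epsilon$. It determines $r_0=\epsilon\sqrt{p_0}/4$, $R=1+4/r_0$ and $\pi=\pi(R)$. Then come a small $\theta$, a large $C_1$, a small $c_1\le\sqrt{p_0}/A$, and finally a large $C_2$. Put $m=\lfloor\theta^2ns/D\rfloor$. The choice of $C_2$ makes $m/s$ and $n$ as large as we need, and
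\begin{equation}\label{eq:lm}
\lambda^2m\ge C_1^2\theta^2\sigma^2/2 .
\end{equation}
Call $h$ \emph{regular} if $\|h\|_1\le\sqrt m\,\|h\|_H$, and \emph{irregular} otherwise.

\begin{lemma}[Uniform bounds]\label{lem:uniform}
With probability at least $1-Cn^{-2}$, the following hold for all $h\in\R^d$.
\begin{enumerate}[noitemsep,label=(E\arabic*)]
\item If $h$ is regular or $m$-sparse, then $\frac12\|h\|_H\le\|h\|_n\le2\|h\|_H$, and $\|(\bX h)_I\|_2\le\kappa\|\bX h\|_2$ for every set $I$ of at most $p_0n$ samples.
\item If $h$ is irregular, then $\|h\|_n\le2\|h\|_1/\sqrt m$.
\item $\frac2n|\be^\T\bX h|\le\frac\alpha4\lambda(\sqrt s\,\|h\|_H+\|h\|_1)$, and $\|\be\|_2^2\le Cn\sigma^2$.
\item If $h$ is regular and $\|h\|_H=1$, then $z_i^*x_i^\T h\notin[-\pi/2,R/2]$ for at least $\pi n/2$ indices $i$.
\end{enumerate}
\end{lemma}

The next two lemmas are deterministic on this event, so they apply to labels computed from the data.

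\begin{lemma}[One refit]\label{lem:step}
Assume (E1)--(E3). Let $\lambda'\ge\lambda$, and let $\bz$ satisfy
\begin{equation}\label{eq:inv}
p(\bz)\le p_0,\qquad\gamma\sqrt{p(\bz)}\le A\lambda'\sqrt s .
\end{equation}
Then every minimizer $w$ of $\cL_{\bz,\lambda'}$ has at most $m/2$ non-zero entries and satisfies $\|w-w^*\|_n\le3B\lambda'\sqrt s$ and $\|w-w^*\|_H\le6B\lambda'\sqrt s$.
\end{lemma}

\begin{lemma}[Localization]\label{lem:local}
Assume (E1)--(E4) and $\cN$. If $G(w)\le F(w^*)$, then $p(\bz(w))\le p_0$. If $F(w)\le F(w^*)$, then in addition $\|w-w^*\|_n\le3B\lambda\sqrt s$.
\end{lemma}

On $\cN$, a sample mislabeled by $w$ has $|x_i^\T(w-w^*)|\ge\epsilon\gamma/2$. Therefore
\begin{equation}\label{eq:count}
\gamma\sqrt{p(\bz(w))}\le\tfrac2\epsilon\|w-w^*\|_n\qquad\text{for all }w .
\end{equation}
The contraction argument below is in the spirit of the analyses of Lloyd's algorithm in~\cite{LZ16} and of robust regression in~\cite{BJK15}.

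\begin{proof}[Proof of Theorem~\ref{thm:labels}]
\emph{Margins.} Lemmas~\ref{lem:uniform} and~\ref{lem:step} use neither~\eqref{eq:noise} nor the upper bound on $\lambda$. Applied with the true labels to $n-1$ samples, they give $\|w^{(i)}-w^*\|_H\le12B\lambda\sqrt s$ with probability $1-Cn^{-2}$, where now $V=\R^d$. By Assumption~\ref{as:id}(a), Lemma~\ref{lem:loo} applies. So with probability at least $1-\delta_n-C/n$, the events $\cN$ and (E1)--(E4) hold and every minimizer $\hat w$ of $\cL_{\bz^*,\lambda}$ satisfies~\eqref{eq:margin}. We work on this event. Lemma~\ref{lem:step} gives the error bound with $C_3=6B$.

\emph{Contraction.} Let $\bz$ satisfy~\eqref{eq:inv} with $\lambda'=\lambda$, and let $w$ minimize $\cL_{\bz,\lambda}$. By Lemma~\ref{lem:step}, $h=w-\hat w$ is $m$-sparse. The vector $f=\gamma(\bz^*-\bz)$ has at most $p_0n$ non-zero entries and norm $2\gamma\sqrt{np(\bz)}$. Subtracting the two optimality conditions gives $\frac2n\bX^\T(f-\bX h)=\lambda(g-\hat g)$, where $g\in\partial\|w\|_1$ and $\hat g\in\partial\|\hat w\|_1$. Since $h^\T(g-\hat g)\ge0$, (E1) yields
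\[
\|\bX h\|_2^2\le f^\T\bX h\le\kappa\|f\|_2\|\bX h\|_2,\qquad\text{so}\qquad\|h\|_n\le2\kappa\gamma\sqrt{p(\bz)} .
\]
By~\eqref{eq:margin}, every sample mislabeled by $w$ has $|x_i^\T h|\ge\epsilon\gamma/4$. Hence
\begin{equation}\label{eq:contract}
p(\bz(w))\le(8\kappa/\epsilon)^2\,p(\bz)=p(\bz)/36 .
\end{equation}

\emph{Global minimizers.} The function $F$ is continuous and coercive. Let $w$ be any minimizer and put $\bz=\bz(w)$. Since $F\le\cL_{\bz,\lambda}$ with equality at $w$, the vector $w$ minimizes $\cL_{\bz,\lambda}$. By Lemma~\ref{lem:local} and~\eqref{eq:count}, $\bz$ satisfies~\eqref{eq:inv} with $\lambda'=\lambda$. Then~\eqref{eq:contract} reads $p(\bz)\le p(\bz)/36$, so $\bz=\bz^*$. It follows that $F$ and $\cL_{\bz^*,\lambda}$ have the same minimum and the same minimizers. By~\eqref{eq:margin} and Lemma~\ref{lem:exact}, $\bZ^*$ is the only optimal matrix for each of them.

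\emph{The algorithm.} Since $G(w^0)\le G(w^*)\le F(w^*)$, Lemma~\ref{lem:local} gives $p(\bz(w^0))\le p_0$. Because $A\lambda\sqrt s\le\gamma\sqrt{p_0}$ and $A\ge2$, one of the values of $J$ tried satisfies
\[
\gamma\sqrt{p_0}\le A2^J\lambda\sqrt s<2\gamma\sqrt{p_0}.
\]
In this run, \eqref{eq:inv} holds at step $0$ with $\lambda'=\lambda_0$. If it holds at step $t$, then by Lemma~\ref{lem:step} and~\eqref{eq:count} the next labeling $\bz'$ satisfies
\[
\gamma\sqrt{p(\bz')}\le\tfrac12A\lambda_t\sqrt s\le\min\{\gamma\sqrt{p_0},\ A\lambda_{t+1}\sqrt s\}.
\]
So~\eqref{eq:inv} holds at every step. From step $J$ onward~\eqref{eq:contract} applies, and after $\lceil\log_2n\rceil$ such steps no label is wrong. The last step thus returns a minimizer of $\cL_{\bz^*,\lambda}$, and hence of $F$. The output has the least value of $F$ among all runs, so it is a global minimizer too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
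Condition~\eqref{eq:compat} holds by Lemma~\ref{lem:examples}. Since $D/s\le2\log(nd)$, \eqref{eq:range1} implies~\eqref{eq:range2} after adjusting the constants. By~\eqref{eq:strict}, $\tw$ is the only minimizer of $\cL_{\bz^*,\lambda}$. Now apply Theorem~\ref{thm:labels}.
\end{proof}

\begin{corollary}\label{cor}
Let $w_{\min}=\min_{j\in S}|w_j^*|$. Each statement below holds with probability at least $1-\delta_n-C/n$.
\begin{enumerate}[noitemsep]
\item In the setting of Theorem~\ref{thm:main}(ii), if $w_{\min}>\lambda\sqrt s/C_{\min}$, the solution of~\eqref{eq:prog} has the labels $\bz^*$ and the signed support of $w^*$.
\item In the setting of Theorem~\ref{thm:labels}, let $H\succeq C_{\min}I$ and $\eta=C_3\lambda\sqrt{s/C_{\min}}$. If $w_{\min}>2\eta$, running Algorithm~1 and deleting the entries of size at most $\eta$ recovers $\bz^*$ and the signed support of $w^*$.
\end{enumerate}
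\end{corollary}
\begin{proof}
The $\ell_\infty$ error is at most the $\ell_2$ error. The latter is at most $\lambda\sqrt s/C_{\min}$ in the first case, where also $\tw_{S^c}=0$, and at most $\eta$ in the second.
\end{proof}

\section{Lower Bounds}

Our first lower bound shows that the sample size in Theorem~\ref{thm:main} and Corollary~\ref{cor}(1) has the right order, however large the non-zero coefficients are.

\begin{theorem}\label{thm:tight}
For $d\ge2s$ there is a design with $H=I$ and $\rho=K=\sqrt2$ with the following property. Let $z^*$ be independent of $X$, let $e$ be Gaussian, and let $w^*$ be positive on $S=\{1,\dots,s\}$. Suppose that
\[
n<\max\{\tfrac14s^{3/2},\ \tfrac12s\log d\}.
\]
Then, with probability tending to one as $s\to\infty$, there is no $\lambda>0$ for which~\eqref{eq:prog} has a KKT point $(w,\bZ^*)$ with the signed support of $w^*$.
\end{theorem}

This model satisfies Assumptions~\ref{as:pd}--\ref{as:id} with absolute constants. The mechanism is the bias of order $s/n$ of least squares under a nonlinear conditional mean (see~\cite{CKR23}), multiplied by the length $\sqrt s$ of the sign vector.

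Our second lower bound applies to all estimators and matches Theorem~\ref{thm:labels}.

\begin{theorem}\label{thm:info}
Fix $\gamma,k>0$. Let $X\sim N(0,I_d)$, $e\sim N(0,k^2/\log n)$ and a uniform sign $z^*$ be independent.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item If $\gamma<\sqrt2\,k$, then $\prob(\hat\bz=\bz^*)\to0$ as $n\to\infty$ for every estimator $\hat\bz$, even if $w^*$ is known.
\item For every $\nu\in(0,1]$ there is $c=c(\gamma/k,\nu)>0$ with the following property. If $\lfloor d/s\rfloor\ge s^\nu$ and $n\le c\,s\log\lfloor d/s\rfloor$, then $\inf_{w^*}\prob(\hat\bz=\bz^*)\to0$ as $n\to\infty$ for every estimator. The infimum is over $s$-sparse vectors.
\end{enumerate}
\end{theorem}

Part (a) is the classical threshold for a Gaussian mixture with known centers (see, e.g.,~\cite{N22}). Part (b) adapts the second moment method used for sparse regression in~\cite{RXZ19}.

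\clearpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

We use two standard facts repeatedly~\cite[Chapters 2 and 4]{V18}.

\emph{Bernstein's inequality.} Let $(\xi_i,\xi_i')$ be i.i.d.\ pairs whose coordinates are sub-Gaussian with parameters $a$ and $a'$. The two coordinates may be dependent. For $1\le t\le n$, with probability at least $1-2\exp(-t)$,
\[
\Big|\frac1n\sum_i\xi_i\xi_i'-\E\xi_1\xi_1'\Big|\le Caa'\sqrt{t/n}.
\]

\emph{Nets.} The unit sphere of an $l$-dimensional Euclidean space has a $\frac14$-net of size at most $9^l$. The supremum over the sphere of a seminorm, or of the absolute value of a bilinear form, is at most twice its maximum over such nets.

\section{Proof of Lemma~\ref{lem:examples}}

For $j\notin S$, define
\begin{equation}\label{eq:U}
a_j=H_{SS}^{-1}H_{Sj},\qquad U_j=X_j-a_j^\T X_S .
\end{equation}
Then $\|a_j\|_1\le1-\alpha$ and $\E[U_jX_S]=0$. Put $b=h_S+\sum_{j\notin S}h_ja_j$. In the decomposition $X^\T h=X_S^\T b+\sum_{j\notin S}h_jU_j$ the two terms are uncorrelated. Hence $\|h\|_H^2\ge C_{\min}\|b\|_2^2\ge C_{\min}\|b\|_1^2/s$. Also $\|h_S\|_1\le\|b\|_1+(1-\alpha)\|h_{S^c}\|_1$. This proves~\eqref{eq:compat}, an implication that goes back to~\cite{GB09}.

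Next let $\xi=X^\T v$ with $\E\xi^2=1$. By H\"older's inequality and Assumption~\ref{as:id}(a), $\E|\xi|\ge(\E\xi^4)^{-1/2}\ge1/(CK^2)$. Let $Y$ be the negative part of $z^*\xi$. In case (i), $\E Y=\frac12\E|\xi|$. In case (ii), conditioning on $X$ gives $\E Y\ge q\,\E|\xi|$. So $\E Y\ge c$ for a constant $c\in(0,1]$, while $\E Y^2\le1$. The Paley-Zygmund inequality gives $\prob(Y\ge c/2)\ge c^2/4$, and we take $\pi(R)=c^2/4$. In case (iii) we take $\pi(R)=\prob(|\xi|\ge R)=2Q(R)$. \qed

\section{Proof of Lemma~\ref{lem:stat}}

Put $L=\log(nd)$ and $\tau=\sigma+\lambda\sqrt s$.

\paragraph{The population problem.} Let $\bar\Delta\in\R^S$ minimize $\Delta^\T H_{SS}\Delta+\lambda\|w_S^*+\Delta\|_1$. This vector is deterministic. It satisfies $H_{SS}\bar\Delta=-\frac\lambda2\bar g$ for some $\bar g\in\partial\|w_S^*+\bar\Delta\|_1$, so $\|\bar\Delta\|_2\le\lambda\sqrt s/(2C_{\min})$. The entries of $\bar r=\be-\bX_S\bar\Delta$ are i.i.d.\ and sub-Gaussian with parameter $C\tau$. The vector $\zeta=\frac1n\bX_S^\T\bar r-\frac\lambda2\bar g$ has mean zero.

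The variable $U_j$ in~\eqref{eq:U} is sub-Gaussian with parameter $\sqrt2\rho$, because $\|a_j\|_2\le1$. Let $\bU_j=\bX_j-\bX_Sa_j$. Both $\bX_S^\T\bU_j$ and $\bU_j^\T\bar r$ have mean zero. We apply Bernstein's inequality, a net of the sphere in $\R^S$ for the first three bounds below, and a union bound over $j$. With probability at least $1-Cn^{-2}$, for all $j\notin S$,
\begin{equation}\label{eq:four}
\begin{gathered}
\hat H_{SS}\succeq\frac{C_{\min}}2I,\qquad\|\zeta\|_2\le C\tau\sqrt{\frac{s+L}n},\\
\frac{\|\bX_S^\T\bU_j\|_2}n\le C\sqrt{\frac{s+L}n},\qquad\frac{|\bU_j^\T\bar r|}n\le C\tau\sqrt{\frac Ln}.
\end{gathered}
\end{equation}

\paragraph{Controlling the error.} Let $\delta=\tw_S-w_S^*-\bar\Delta$. The residual of $\tw$ is $r=\bar r-\bX_S\delta$. Optimality of $\tw$ gives $\frac1n\bX_S^\T r=\frac\lambda2g_S$ with $g_S\in\partial\|\tw_S\|_1$. Therefore
\[
\hat H_{SS}\,\delta=\zeta-\tfrac\lambda2(g_S-\bar g).
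\]
Subgradients are monotone, so $\delta^\T(g_S-\bar g)\ge0$. Multiplying by $\delta$ and using~\eqref{eq:four}, we obtain
\begin{equation}\label{eq:delta}
\|\delta\|_2\le2\|\zeta\|_2/C_{\min}\le C\tau\sqrt{(s+L)/n}.
\end{equation}
Since $s+L\le2sL$, the right side is at most $C\lambda\sqrt s\,(1/C_1+\sqrt{sL/n})$. For large $C_1$ and $C_2$ this is at most $\lambda\sqrt s/(2C_{\min})$. The bound on $\|\tw-w^*\|_2$ follows.

\paragraph{Controlling the dual vector.} For $j\notin S$, equation~\eqref{eq:stat} defines $g_j=\frac2{n\lambda}\bX_j^\T r$. Substituting $\bX_j=\bX_Sa_j+\bU_j$ gives
\[
g_j=a_j^\T g_S+\frac2{n\lambda}\big(\bU_j^\T\bar r-\bU_j^\T\bX_S\delta\big).
\]
By~\eqref{eq:four}, \eqref{eq:delta} and the Cauchy-Schwarz inequality,
\[
|g_j|\le1-\alpha+\frac{C\tau}\lambda\Big(\sqrt{\frac Ln}+\frac{s+L}n\Big)\le1-\alpha+C\Big(\frac1{C_1}+\sqrt{\frac{sL}n}+\frac{s^{3/2}}n\Big).
\]
The last step uses $L/n\le\sqrt{L/n}$ and the lower bound on $\lambda$. For large $C_1$ and $C_2$, the result is at most $1-\alpha/2$. \qed

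\section{Proof of Lemma~\ref{lem:uniform}}

In this proof $C$ depends only on $\rho$ and $K$. Almost surely every $x_i$ lies in the range of $H$. We may therefore work modulo the kernel of $H$, where $\|\cdot\|_H$ is a Euclidean norm.

\paragraph{Sparse vectors.} For $l\ge s$, take a $\frac14$-net of the $\|\cdot\|_H$-unit sphere on each support of size $\min(l,d)$. These nets have at most $\exp(Cl\log(ed/s))$ points in total. Note that $m\log(ed/s)\le mD/s\le\theta^2n$, and that $2\log n\le\theta^2n$ because $m\ge2s$. We claim that with probability $1-Cn^{-2}$,
\begin{align}
|u^\T(\hat H-H)v|&\le C\theta\,\|u\|_H\|v\|_H&&\text{for $m$-sparse }u,v,\label{eq:s1}\\
\tfrac1n|\be^\T\bX u|&\le C\sigma\sqrt{D/n}\,\|u\|_H&&\text{for $s$-sparse }u,\label{eq:s2}\\
\tfrac1{\sqrt n}\|(\bX u)_I\|_2&\le C\sqrt{\theta^2+p_0\log(e/p_0)}\,\|u\|_H&&\text{for $m$-sparse $u$ and }|I|\le p_0n,\label{eq:s3}
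\end{align}
and $\|\be\|_2^2\le Cn\sigma^2$. All but~\eqref{eq:s3} follow from Bernstein's inequality and a union bound over the nets. For~\eqref{eq:s3}, a fixed unit vector $u$ and a fixed set $I$ satisfy $\E\exp(\|(\bX u)_I\|_2^2/C)\le2^{|I|}$. There are at most $(e/p_0)^{p_0n}$ sets $I$. Markov's inequality and a union bound over these sets and the nets give the claim.

\paragraph{General vectors.} We use Maurey's sampling argument, as in~\cite{B19}. Given $h\ne0$, draw $l$ independent indices, choosing $j$ with probability $|h_j|/\|h\|_1$. For each index $j$ drawn, form $\|h\|_1\sign(h_j)$ times the $j$-th basis vector. Let $\hat h$ be the average of these $l$ vectors. Then $\hat h$ is $l$-sparse, $\E\hat h=h$, and $\E\|\hat h\|_H^2\le\|h\|_H^2+\rho^2\|h\|_1^2/l$. Hence
\[
\E\|\hat h\|_H\le CN_l(h),\qquad\text{where }N_l(h)=\|h\|_H+\|h\|_1/\sqrt l .
\]
By Jensen's inequality, \eqref{eq:s2} and~\eqref{eq:s3} extend to all $h$, with $N_s(h)$ and $N_m(h)$ respectively in place of $\|u\|_H$. Applying~\eqref{eq:s1} to two independent copies of $\hat h$ gives
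\[
\big|\|h\|_n^2-\|h\|_H^2\big|\le C\theta N_m(h)^2 .
\]
We have $N_m(h)\le2\|h\|_H$ for regular $h$ and $N_m(h)\le2\|h\|_1/\sqrt m$ for irregular $h$. Choose $p_0$ so that $p_0\log(e/p_0)$ is a sufficiently small multiple of $\kappa^2$. Then (E1) and (E2) hold for every sufficiently small $\theta\le\sqrt{p_0}$. Since $\sigma\sqrt{D/n}\le\lambda\sqrt s/C_1$, (E3) holds for large $C_1$.

\paragraph{Proof of (E4).} We follow the small-ball method~\cite{M15}. Let $\phi$ equal $0$ on $[-\pi/2,R/2]$, equal $1$ outside $(-\pi,R)$, and be linear in between. Then $\phi(0)=0$ and $\phi$ is $(2/\pi)$-Lipschitz. Let $\mathcal T$ be the set of regular $h$ with $\|h\|_H=1$. Assumption~\ref{as:id}(b) gives $\E\phi(z^*X^\T h)\ge\pi$ on $\mathcal T$. With independent uniform signs $\varepsilon_i$, symmetrization and the contraction principle give
\[
\E\sup_{h\in\mathcal T}\Big|\frac1n\sum_i\phi(z_i^*x_i^\T h)-\E\phi(z^*X^\T h)\Big|\le\frac C\pi\,\E\sup_{h\in\mathcal T}\Big|\frac1n\sum_i\varepsilon_iz_i^*x_i^\T h\Big|\le\frac{C\theta}\pi .
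\]
For the last step, the signs $\varepsilon_iz_i^*$ are i.i.d.\ uniform and independent of $\bX$. So for a fixed unit vector, the average is sub-Gaussian with parameter $K/\sqrt n$. Its expected maximum over the nets with $l=m$ is at most $C\theta$, and the sampling argument transfers this bound to $\mathcal T$.

Choose $\theta$ so that $C\theta/\pi\le\pi/4$. By the bounded differences inequality, the supremum on the left is at most $\pi/2$ except with probability $\exp(-\pi^2n/8)\le n^{-2}$. Then $\sum_i\phi(z_i^*x_i^\T h)\ge\pi n/2$ throughout $\mathcal T$, which implies (E4). \qed

\section{Proof of Lemma~\ref{lem:step}}

We first record some bounds that are also used in the next section. Multiply~\eqref{eq:compat} by $1+\alpha/2$ and use $(1+\alpha/2)(1-\alpha)\le1-\alpha/2$. This gives
\begin{equation}\label{eq:pen}
\|w^*\|_1-\|w^*+h\|_1\le\|h_S\|_1-\|h_{S^c}\|_1\le(B-1)\sqrt s\,\|h\|_H-\tfrac\alpha2\|h\|_1 .
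\end{equation}
For $\lambda'\ge\lambda$, define
\[
\Pi_{\lambda'}(h)=\tfrac2n\be^\T\bX h+\lambda'\big(\|w^*\|_1-\|w^*+h\|_1\big).
\]
By~\eqref{eq:pen} and (E3), $\Pi_{\lambda'}(h)\le\lambda'(B\sqrt s\,\|h\|_H-\frac\alpha4\|h\|_1)$. We may assume $B\sqrt{s/m}\le\alpha/8$. With (E1), we obtain
\begin{equation}\label{eq:Pi}
\Pi_{\lambda'}(h)\le\begin{cases}2B\lambda'\sqrt s\,\|h\|_n&\text{if $h$ is regular},\\-\frac\alpha8\lambda'\|h\|_1&\text{if $h$ is irregular}.\end{cases}
\end{equation}

\paragraph{Controlling the error.} Let $h=w-w^*$, $\omega=\lambda'\sqrt s$ and $f=\gamma(\bz^*-\bz)$. Let $I$ be the support of $f$. By~\eqref{eq:inv}, $|I|\le p_0n$ and $\|f\|_2\le2A\omega\sqrt n$. The inequality $\cL_{\bz,\lambda'}(w)\le\cL_{\bz,\lambda'}(w^*)$ gives
\[
\|h\|_n^2\le\Pi_{\lambda'}(h)+\tfrac2nf^\T\bX h\le\Pi_{\lambda'}(h)+4A\omega\|(\bX h)_I\|_2/\sqrt n .
\]
If $h$ were irregular, (E2) would bound the right side by $\lambda'\|h\|_1(8A\sqrt{s/m}-\alpha/8)$. This is negative when $m/s$ is large, so $h$ is regular. Then (E1) gives
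\[
\|h\|_n^2\le(2B+4A\kappa)\,\omega\|h\|_n=3B\omega\|h\|_n .
\]
Thus $\|h\|_n\le3B\omega$ and $\|h\|_H\le6B\omega$.

\paragraph{Controlling the support.} The argument is a variant of one in~\cite{BRT09}. Choose $l=\min(m,|\mathrm{supp}(w)|)$ indices in the support of $w$. Let $u$ equal $\sign(w)$ on these indices and vanish elsewhere. Then $\|u\|_H\le\rho\sqrt l$, and $\|u\|_n\le2\rho\sqrt l$ by (E1). The optimality condition for $w$ and (E3) give
\[
\lambda'l=\tfrac2n(\be+f-\bX h)^\T\bX u\le\tfrac14\lambda'(\rho\sqrt{sl}+l)+4(2A+3B)\rho\lambda'\sqrt{sl}.
\]
So $l\le Cs\le m/2$. In particular $l<m$, so $l$ is the size of the whole support. \qed

\section{Proof of Lemma~\ref{lem:local}}

Let $h=w-w^*$, $u_i=z_i^*x_i^\T h$ and $b_i=\gamma+z_i^*e_i$. Then $z_i^*(y_i-x_i^\T w)=b_i-u_i$. On $\cN$ we have $b_i\ge\epsilon\gamma/2$ and $F(w^*)=\frac1n\|\be\|_2^2+\lambda\|w^*\|_1$.

\paragraph{First claim.} By~\eqref{eq:count} and the definition of $r_0$, it suffices to prove $\|h\|_n\le2r_0\gamma$. From $G(w)\le F(w^*)$, (E3) and~\eqref{eq:pen},
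\begin{equation}\label{eq:G}
\frac1n\sum_i(|b_i-u_i|-\gamma)_+^2+\frac\alpha2\lambda\|h\|_1\le C\sigma^2+B\lambda\sqrt s\,\|h\|_H .
\end{equation}
If $h$ is irregular, the last term is at most $\frac\alpha8\lambda\|h\|_1$, so
\begin{equation}\label{eq:irr}
\lambda\|h\|_1\le C\sigma^2 .
\end{equation}
By (E2) and~\eqref{eq:lm}, $\|h\|_n\le C\sigma/(C_1\theta)$. This is at most $2r_0\gamma$ for large $C_1$.

If $h$ is regular, by (E1) it suffices to prove $\|h\|_H<r_0\gamma$. Suppose otherwise. Then $\frac R2\|h\|_H\ge2\gamma+\frac12\|h\|_H$. By (E4), at least $\pi n/2$ indices have $u_i<-\frac\pi2\|h\|_H$ or $u_i>\frac R2\|h\|_H$. In both cases $|\gamma-u_i|-\gamma\ge\frac\pi2\|h\|_H$. The map $t\mapsto(|t|-\gamma)_+$ is $1$-Lipschitz, so
\[
\Big(\frac1n\sum_i(|b_i-u_i|-\gamma)_+^2\Big)^{1/2}\ge(\pi/2)^{3/2}\|h\|_H-\frac{\|\be\|_2}{\sqrt n}.
\]
With~\eqref{eq:G} and (E3), this gives $\pi^3\|h\|_H^2\le C\sigma^2+C\lambda\sqrt s\,\|h\|_H$. Hence
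\[
\|h\|_H\le C\pi^{-3}(\sigma+\lambda\sqrt s)\le C\pi^{-3}\gamma/\sqrt{\log n}.
\]
Since $n\ge C_2$, the right side is below $r_0\gamma$ for large $C_2$. This is a contradiction.

\paragraph{Second claim.} Let $F(w)\le F(w^*)$. Since $G\le F$, the first claim applies, and the set $I$ of samples mislabeled by $w$ has $|I|\le p_0n$. We use the identity
\[
(|b_i-u_i|-\gamma)^2=(z_i^*e_i-u_i)^2-4\gamma(u_i-b_i)_+ .
\]
If $u_i>b_i$, then $i\in I$ and $u_i\ge\epsilon\gamma/2$, so $4\gamma(u_i-b_i)\le8u_i^2/\epsilon$. Therefore $F(w)\le F(w^*)$ implies
\begin{equation}\label{eq:flip}
\|h\|_n^2\le\frac8{\epsilon n}\|(\bX h)_I\|_2^2+\Pi_\lambda(h).
\end{equation}
Suppose $h$ is irregular. Then (E2), \eqref{eq:Pi} and~\eqref{eq:flip} give $\frac\alpha8\lambda\|h\|_1\le32\|h\|_1^2/(\epsilon m)$. With~\eqref{eq:irr}, this yields $\lambda^2m\le C\sigma^2$, which contradicts~\eqref{eq:lm} for large $C_1$.

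So $h$ is regular. By (E1), the first term on the right of~\eqref{eq:flip} is at most $(8\kappa^2/\epsilon)\|h\|_n^2\le\frac13\|h\|_n^2$. Now~\eqref{eq:Pi} gives $\|h\|_n\le3B\lambda\sqrt s$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\paragraph{The design.} Let $u=\mathbf1/\sqrt s\in\R^s$. Let $\xi,\xi'$ be uniform signs and $W\sim N(0,I_s-uu^\T)$, all independent. Set
\[
X_S=\xi u+\frac{\xi-\xi'}{\sqrt2}\,W,\qquad X_{s+1}=\xi',
\]
and let the other coordinates be independent standard Gaussians. Then $H=I$. Conditioning on $(\xi,\xi')$ shows that $\E\exp(v^\T X)\le\exp(\|v\|_2^2)$. Let $a=\bX_Su$ and $a'=\bX_{s+1}$ be the vectors of samples of $\xi$ and $\xi'$.

Suppose a KKT point as in the statement exists, and let $q=\frac2{n\lambda}(\be-\bX(w-w^*))$. By~\eqref{eq:stat}, $\bX_S^\T q=\mathbf1$ and $\|\bX^\T q\|_\infty\le1$. Since $w-w^*$ is supported on $S$,
\[
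q=q_0+t\,\be^\perp,\qquad t=2/(n\lambda).
\]
Here $\be^\perp$ is the component of $\be$ orthogonal to the column space of $\bX_S$, and $q_0$ is the unique vector in that space with $\bX_S^\T q_0=\mathbf1$. If no such $q_0$ exists, there is nothing to prove. Neither $q_0$ nor $\be^\perp$ depends on $\lambda$, and neither will the events below.

\paragraph{The term $s\log d$.} Let $T=\sqrt{(\log d)/2}$, and condition on $\bX_S$ and $\be$. As $q_0\perp\be^\perp$, each Gaussian column satisfies both $\bX_j^\T q_0\ge T\|q_0\|_2$ and $\bX_j^\T\be^\perp\ge T\|\be^\perp\|_2$ with probability at least $Q(T)^2=d^{-1/2-o(1)}$. There are at least $d/3$ such columns, and they are independent. So some column satisfies both inequalities with probability tending to one. For that column, $\bX_j^\T q\le1$ forces
\begin{equation}\label{eq:q}
\|q_0\|_2+t\|\be^\perp\|_2\le1/T .
\end{equation}
Since $a^\T q_0=u^\T\mathbf1=\sqrt s$, we have $\|q_0\|_2\ge\sqrt{s/n}$. Thus $n\ge sT^2=\frac12s\log d$. In that range $\|\be^\perp\|_2$ has order $\sigma\sqrt n$, so~\eqref{eq:q} also forces $\lambda\ge c\,\sigma\sqrt{(\log d)/n}$.

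\paragraph{The term $s^{3/2}$.} It remains to treat $\frac12s\log d\le n<\frac14s^{3/2}$. For large $s$ we then have $n\ge3s$. Let $I=\{i:a_i\ne a_i'\}$. With probability tending to one, $s\le|I|<n$. Given $a$ and $a'$, the columns of $\bX_S(I_s-uu^\T)$ then span a uniformly random subspace of $\R^I$ of dimension $s-1$. Let $P$ be the orthogonal projection onto it. The vector $a-Pa$ is non-zero, lies in the column space of $\bX_S$, and satisfies $\bX_S^\T(a-Pa)=\|a-Pa\|_2^2\,u$. Also $Pa'=-Pa$, because $a'=-a$ on $I$. Therefore
\[
q_0=\sqrt s\,\frac{a-Pa}{\|a-Pa\|_2^2},\qquad(a')^\T q_0=\sqrt s\,\frac{a^\T a'+\|Pa\|_2^2}{n-\|Pa\|_2^2}.
\]
Given $a$ and $a'$, the ratio $\|Pa\|_2^2/|I|$ has the law $\mathrm{Beta}(\frac{s-1}2,\frac{|I|-s+1}2)$. So $\|Pa\|_2^2$ has mean $s-1$ and variance at most $2s$. The sum $a^\T a'$ has mean zero and variance $n\le s^{3/2}$. By Chebyshev's inequality, $a^\T a'+\|Pa\|_2^2\ge s/2$ with probability tending to one. In that case
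\[
(a')^\T q_0\ge s^{3/2}/(2n)>2 .
\]
Given $\bX$, the direction of $\be^\perp$ is uniform in a subspace of dimension at least $n-s$. Its inner product with $a'$ thus has second moment at most $n/(n-s)\le2$. So $|(a')^\T\be^\perp|\le T\|\be^\perp\|_2$ with probability at least $1-2/T^2$. By~\eqref{eq:q}, this gives $t\,|(a')^\T\be^\perp|\le1$. Hence $\bX_{s+1}^\T q>1$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:info}}

\paragraph{Part (a).} If $w^*$ is known, the rule $\hat\bz=\sign(\by-\bX w^*)$ maximizes the probability of exact recovery. It succeeds with probability $(1-Q(\gamma/\sigma))^n$. This tends to zero, because $nQ(\gamma/\sigma)=n^{1-\gamma^2/(2k^2)-o(1)}\to\infty$.

\paragraph{Part (b).} Let $b=\lfloor d/s\rfloor$, $\Gamma=1+2\gamma^2/(\nu k^2)$ and $c=1/(2\log\Gamma)$. Fix $s$ disjoint blocks of $b$ coordinates. Choose one coordinate from each block, uniformly and independently. Let $v$ equal $1/\sqrt s$ on the chosen coordinates and $0$ elsewhere, and set $w^*=\sigma\sqrt{\Gamma-1}\,v$.

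Let $\prob$ be the joint law of $(\bX,\xi,\bz^*)$ under this prior, where $\xi=\bX w^*+\be$. Let $\prob_0$ be the law under which $\xi\sim N(0,\Gamma\sigma^2I_n)$ is independent of $(\bX,\bz^*)$. In both cases the estimator sees $\bX$ and $\xi+\gamma\bz^*$. Since $\gamma^2/(\Gamma\sigma^2)\le\frac\nu2\log n$, the argument of part (a) gives
\[
\prob_0(\hat\bz=\bz^*)\le\exp\big(-n^{1-\nu/4-o(1)}\big).
\]

Let $\beta^2=1-1/\Gamma$. Given $v$, the variables $x_i^\T v$ and $\xi_i/(\sigma\sqrt\Gamma)$ are standard Gaussians with correlation $\beta$. By Mehler's formula, the likelihood ratio of one sample is
\[
\sum_{l\ge0}\beta^l\,\mathsf h_l(x_i^\T v)\,\mathsf h_l\big(\xi_i/(\sigma\sqrt\Gamma)\big),
\]
where the $\mathsf h_l$ are the orthonormal Hermite polynomials. For unit vectors $v,v'$ we have $\E\,\mathsf h_l(X^\T v)\mathsf h_l(X^\T v')=(v^\T v')^l$. So under $\prob_0$ the ratios for $v$ and $v'$ have inner product $(1-\beta^2v^\T v')^{-1}$.

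Let $v'$ be an independent copy of $v$. Then $s\,v^\T v'$ is binomial with parameters $s$ and $1/b$. By convexity, $-\log(1-\beta^2t)\le t\log\Gamma$ for $t\in[0,1]$. Hence
\[
\E_0\Big(\frac{d\prob}{d\prob_0}\Big)^2=\E(1-\beta^2v^\T v')^{-n}\le\E\,\Gamma^{n\,v^\T v'}=\Big(1+\frac{\Gamma^{n/s}-1}b\Big)^s\le\exp\Big(\frac{n\log\Gamma}{\sqrt b}\Big).
\]
The last step uses $\exp(x)-1\le x\exp(x)$ and $\Gamma^{n/s}\le\sqrt b$. From $n\le c\,b^{1/\nu}\log b$ we get $b\ge n^{\nu-o(1)}$. The Cauchy-Schwarz inequality now gives
\[
\prob(\hat\bz=\bz^*)^2\le\exp\big(n^{1-\nu/2+o(1)}-n^{1-\nu/4-o(1)}\big)\to0 .
\]
The infimum over $w^*$ is at most this average over the prior. \qed

\end{document}
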